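# The Optimal Error Floor for Mode Recovery from Heterogeneous and Convoluted Time Series with Many Latent Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each probe of a recording filters the signal through its own unknown kernel, Principal Component Analysis (PCA) makes an error on the latent modes that survives at zero noise. We determine how much of this floor is unavoidable when the number $K$ of modes grows with the number $N$ of probes, $N^\gamma\le K\le N$ for a fixed $\gamma>0$. The modes are uniformly random, and their variances lie near a known profile of power-law type. The kernels are arbitrary, with gains in a fixed positive interval. Polynomially many samples are recorded, and they fluctuate in proportion to the signal. For every mode of rank $k\le N^{1-\gamma}$, we prove that the local minimax error is asymptotically $\Gamma/(4\Omega K)$. The factors $\Gamma\asymp1+k^2/N$ and $\Omega\asymp 1$ are explicit and do not depend on the width of the interval of gains. For leading modes and $K\ll N$ the floor is $1/(4K)$. In contrast, for instantaneous probes with unequal gains and $K/N$ small, PCA keeps an error of order one on every mode, and loses most modes of rank $\sqrt N\ll k\ll N$ entirely.

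## I. Introduction

PCA is the standard way to summarize a high-dimensional time series by a few collective modes [1], notably in recordings of neural populations [2]. Its accuracy is well understood in the spiked covariance model, where all components are measured in the same way and a few modes are hidden in isotropic noise [3–5].

Real probes differ from one another. Legenkaia, Bourdieu and Monasson [6] added probe-dependent noise, probe-dependent convolution kernels and sample-to-sample variability to the spiked model. They computed the errors of PCA with the replica method, for a finite number of modes. They found that kernel fluctuations act as unknown multiplicative factors on the loadings, and leave a residual error even without noise. They left open the case of extensively many modes with decaying amplitudes, and in particular the number of modes that can then be recovered. This case is relevant in practice, since cortical recordings show power-law spectra over hundreds of modes [7].

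We ask here what the best possible estimator achieves when there are many modes. We work with uniformly random modes, variances near a known profile of power-law type, and a large number of fluctuating samples. The precise assumptions are in Section II. We find that:

1. No estimator removes the floor, even if the shapes of the kernels are known and only their gains are not. The error on a leading mode is at least $(1-o(1))/(4\Omega K)$, where $\Omega=1$ if $K\ll N$.
2. This bound is attained, with its constant, for kernels of arbitrary unknown shapes. The weak modes calibrate the probes, to the benefit of the strong ones. The result covers the extensive regime $K\propto N$, including $K=N$, and all modes up to rank $N^{1-\gamma}$.
3. PCA can be far from optimal. With instantaneous probes of unequal gains and $K/N$ small, most of its components of rank $\sqrt N\ll k\ll N$ are asymptotically orthogonal to the corresponding modes.

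Unknown gains are the subject of blind calibration, where the signal subspace is classically assumed to be known [8]. Without such knowledge, one may rescale the probes until they look statistically alike. This is the principle of Tyler's estimator [9], whose error rates are studied in [10]. The closest method to ours is the Dyson equalizer of Landa and Kluger [11], which reads row and column noise scales from the diagonal of a resolvent; see also [12]. Our estimator starts from a regularized Tyler scaling and then combines such diagonals at several spectral parameters. To our knowledge, neither the sharp lower bound nor an estimator attaining it was known.

The proofs borrow several ideas. The lower bound is of van Trees type [13], an approach adapted to principal subspaces by Wahl [14]. The prior is built from the trigonometric wave functions of Sutherland's model [15]. The cubic term in $\Omega$ is a multiplicative analogue of Voiculescu's free Fisher information [16]. The eigenvector expansion follows the relative perturbation method of Jirak and Wahl [17].

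Section II defines the model and states the two theorems. Section III proves the lower bound, and Section IV constructs the optimal estimator. Section V treats PCA, and Section VI discusses the limits of the results.

## II. Data model and errors

### A. Model definition

#### 1. Raw data

As in [6], a sample is the array

$$
s_{i,t}=\sum_\tau F_{i,\tau}\sum_{l=1}^K\big(x^{(l)}_{t-\tau}+\delta x^{(l)}_{t-\tau}\big)\,e_i^{(l)}+z_{i,t},\qquad i\le N,\quad t\le T. \tag{1}
$$

Time is taken modulo $T$, and $T>K$. We record $S$ samples, in which $\delta x$ and $z$ are drawn independently. We assume the following.

- The modes are $\mathbf e^{(l)}=\sqrt N\,u_l$, where $u_1,\dots,u_N$ are the columns of a Haar orthogonal matrix $U$.
- The signals $x^{(l)}$ are centered and mutually orthogonal in time, with variances $\lambda_l$. We set $\lambda_l=0$ for $l>K$.
- The fluctuations $\delta x^{(l)}$ are independent centered Gaussian processes with covariances $\xi^2\lambda_l\Delta_{t,t'}$. Their amplitude is thus proportional to that of the signal, as in the numerical tests of [6].
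- The $z_{i,t}$ are independent centered Gaussians of variances $\sigma_i^2$.
- The kernels are arbitrary, except that the *gains* $g_i=\sum_\tau F_{i,\tau}$ lie in a fixed interval $[g_-,g_+]$, with $0<g_-<g_+$.

The parameters $K,\xi,\Delta,\sigma_i$ are known. The modes, signals, variances and kernels are not. We write $G=\mathrm{diag}(g_i)$, $\Lambda=\mathrm{diag}(\lambda_l)$, and

$$
M=U\Lambda U^\dagger,\qquad C=GMG, \tag{2}
$$

where $\dagger$ denotes the transpose.

#### 2. Spectrum of the signal

Let $a_l=\log\lambda_l$. Fix a continuous function $\alpha:[0,1]\to(0,\infty)$, the local decay exponent. The reference spectrum is defined by

$$
a^\circ_K=0,\qquad a^\circ_l-a^\circ_{l+1}=\alpha(l/K)\log(1+1/l).
$$

A constant $\alpha$ gives the power law $\lambda_l^\circ=(K/l)^\alpha$.

The true spectrum is known only approximately. Given the rank $k$ of the mode to be recovered, let $d_l=\min(1,|a^\circ_l-a^\circ_k|)$ for $l\ne k$, and $d_k=\min_{l\neq k}d_l$. For $0<\varepsilon\le1/4$, the class $\mathcal S_\varepsilon$ consists of the spectra with

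$$
|a_l-a_l^\circ|\le\varepsilon d_l\qquad\text{for all } l\le K.
$$

Thus the variances, and the gaps around $\lambda_k$, are known up to a relative error of order $\varepsilon$.

### B. Observables of interest

The error of a unit vector $\hat u$ is $\rho=1-|\langle\hat u,u_k\rangle|$. This is the observable $\rho^{(k,k)}$ of [6], with the better choice of sign. The minimax error is

$$
R_\varepsilon=\inf_{\hat u}\ \sup\ \mathbb E\rho .
$$

The supremum runs over the kernels and over the signals with spectrum in $\mathcal S_\varepsilon$. The expectation is over $U$ and the samples.

Two quantities govern $R_\varepsilon$. The first measures how easily mode $k$ mixes with other directions:

$$
\chi_l=\frac{\lambda_k+\lambda_l}{\lambda_k-\lambda_l},\qquad \Gamma=\frac1N\sum_{l\le N,\ l\ne k}\chi_l^2 . \tag{3}
$$

We write $\chi_l^\circ$ and $\Gamma^\circ$ for the reference values. For $l\le K$ we have $\chi_l=\coth\frac{a_k-a_l}2$. It follows that $\chi_l=(1+O(\varepsilon))\chi^\circ_l$ on $\mathcal S_\varepsilon$, that $\Gamma^\circ\asymp1+k^2/N$, and that $\Gamma^\circ\to1$ if $k\ll\sqrt N$.

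The second measures the information carried about each gain. With $c=\lim K/N$,

$$
\Omega=1-c+\frac{c^2}3+\frac{4\pi^2c^2}{3}\int_0^1\frac{s^2\,ds}{\alpha(s)^2}. \tag{4}
$$

### C. Main results

Throughout, $\gamma\in(0,1)$ is fixed and $N\to\infty$, with $N^\gamma\le K\le N$ and $K/N\to c\in[0,1]$.

**Theorem 1 (optimal floor).** *Let $1\le k\le\min(K,N^{1-\gamma})$.*

*(i) For any $S$, $\xi$, $\Delta$ and $\sigma_i$,*

$$
\liminf_{N\to\infty}\ \frac{4\Omega K}{\Gamma^\circ}\,R_\varepsilon\ \ge\ 1-O(\varepsilon).
$$

*This remains true if the shapes $F_{i,\tau}/g_i$ are known.*

*(ii) Suppose that $\bar\Delta=\xi^2\sum_{t,t'}\Delta_{t,t'}$ is positive, and that $T\sigma_i^2\le N^{A_0}\bar\Delta$ for all $i$, with $A_0$ fixed. There is $A_1=A_1(A_0,\alpha)$ such that, for $S\ge N^{A_1}$,*

$$
\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \frac{4\Omega K}{\Gamma^\circ}\,R_\varepsilon\ \le\ 1 .
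$$

For a power law, with $k$ and $K-k$ both large, the optimal error is therefore

$$
\frac1{4K}\cdot\frac{1+\dfrac{4\pi^2k^2}{3\alpha^2N}}{1-c+\dfrac{c^2}{3}+\dfrac{4\pi^2c^2}{9\alpha^2}}\ . \tag{5}
$$

For example, if $K=N$ and $\lambda_l^\circ\propto1/l$, the floor on the leading modes is about $1/(18.9\,N)$.

To compare with PCA, take instantaneous probes, $F_{i,\tau}=g_i\delta_{\tau,0}$, and average over infinitely many samples, without smoothing. PCA then returns the eigenvectors $v_1,v_2,\dots$ of $C$.

**Theorem 2 (limits of PCA).** *Let $\lambda=\lambda^\circ$, and let the empirical variance of the gains be bounded below by a positive constant. There are $c_0,c_1>0$ such that the following holds when $K\le c_0N$.*

*(i) For large $N$, $\mathbb E|\langle v_k,u_k\rangle|\le1-c_1$ for every $k\le K$.*

*(ii) If $\sqrt N\ll n\ll N$ and $2n\le K$, then $\frac1n\sum_{n\le k<2n}\mathbb E|\langle v_k,u_k\rangle|\to0$.*

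Below, the constants in $\lesssim$ and $O(\cdot)$ may depend on $\alpha,\gamma,g_\pm$. Matrix norms are operator norms unless marked $F$ for Frobenius. A vector placed between two other vectors, as in $u_l^\dagger\,\zeta\,u_k$, stands for the corresponding diagonal matrix.

## III. Calculation of the lower bound

### A. Averages over the orthogonal group

We use two standard facts about the Haar measure on $SO(N)$ with the Frobenius metric [18]. First, smooth functions satisfy $\operatorname{Var}f\lesssim N^{-1}\mathbb E\|\nabla f\|^2$. Second, a $1$-Lipschitz function satisfies

$$
\mathbb P(|f-\mathbb Ef|>s)\le2e^{-c'Ns^2}, \tag{6}
$$

where $c'>0$ is universal. The signs of the columns of $U$ will play no role, so these facts apply to our setting.

**Lemma 1.** *Let $l\ne k$. For every $m$,*

$$
\Big\|\sum_iU_{ik}U_{il}U_{im}^2\Big\|_{L^2}\lesssim N^{-3/2}. \tag{7}
$$

*If $b\in\mathbb R^N$ is deterministic with mean $\bar b$, and $\zeta_i=\sum_mb_mU_{im}^2$, then*

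$$
\|u_l^\dagger\,\zeta\,u_k\|_{L^2}\le N^{-3/2}\Big(\sqrt2\,\|b-\bar b\|_2+O\big(|b_l|+|b_k|+N^{-1/2}\|b\|_2\big)\Big). \tag{8}
$$

*Proof.* The sum in (7) is odd in $u_l$, and its squared gradient has mean $O(N^{-2})$. The variance inequality gives (7).

For (8) we may assume $\bar b=0$, since $u_l\perp u_k$. Exchange columns $l$ and $l'\neq k$. This preserves the Haar measure and changes $\zeta_i$ by $(b_l-b_{l'})(U_{il'}^2-U_{il}^2)$. Hence, by (7),

$$
\|u_l^\dagger\zeta u_k\|_{L^2}\le\|u_{l'}^\dagger\zeta u_k\|_{L^2}+O\big(|b_l-b_{l'}|\,N^{-3/2}\big).
$$

Take the root mean square over $l'\ne k$. The moments of a uniform unit vector give

$$
\sum_{l'}\mathbb E(u_{l'}^\dagger\zeta u_k)^2=\sum_i\mathbb E\,\zeta_i^2U_{ik}^2=\frac{2\|b\|_2^2+8b_k^2}{(N+2)(N+4)},
$$

and (8) follows. ∎

### B. Prior over the spectra

To obtain the sharp constant, the prior must let many levels move together. We build it from blocks of repelling levels.

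**Lemma 2.** *Let $L\ge1$ and $\beta=2+\sqrt L$. Draw $\vartheta\in(0,\pi)^L$ from the density*

$$
Q_L\propto\prod_{l<m}|\cos\vartheta_l-\cos\vartheta_m|\ \prod_l\sin^\beta\vartheta_l .
$$

*Then $X_l=\partial_l\log Q_L-\sum_{m\ne l}(\vartheta_l-\vartheta_m)^{-1}$ satisfies $\mathbb E\|X\|^2\le L^3/3+O(L^{5/2})$.*

*Proof.* Write $X=Y-Y^*$, with $Y=\nabla\log Q_L$. We have

$$
\|Y^*\|^2=-\operatorname{div}Y^*=\sum_{l\ne m}(\vartheta_l-\vartheta_m)^{-2}=:\mathcal V .
$$

The field $X$ is smooth across collisions, and $\beta>2$. Integration by parts therefore gives $\mathbb E\langle X,Y\rangle=-\mathbb E\operatorname{div}X$. Since $\|X\|^2=2\langle X,Y\rangle-\|Y\|^2+\mathcal V$,

$$
\mathbb E\|X\|^2=-\mathbb E\big[\,2\operatorname{div}Y+\|Y\|^2+\mathcal V\,\big].
$$

Now $Y=Y^0+\beta\cot\vartheta$, where $Y^0$ is the logarithmic gradient of $\prod_{l<m}(\cos\vartheta_l-\cos\vartheta_m)$. This product is proportional to $\det[\cos(j\vartheta_l)]_{0\le j<L,\ l\le L}$, an eigenfunction of the Laplacian. Hence $\operatorname{div}Y^0+\|Y^0\|^2=-\sum_{j<L}j^2$. Also $\langle Y^0,\cot\vartheta\rangle=-L(L-1)/2$. We obtain

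$$
\mathbb E\|X\|^2=\sum_{j<L}j^2+\beta L(L-1)+\beta^2L+\mathbb E\Big[-\operatorname{div}Y^0-\mathcal V-\beta(\beta-2)\sum_l\csc^2\vartheta_l\Big].
$$

Here

$$
-\operatorname{div}Y^0=\frac14\sum_{l\ne m}\Big(\csc^2\frac{\vartheta_l-\vartheta_m}2+\csc^2\frac{\vartheta_l+\vartheta_m}2\Big).
$$

The terms in $\vartheta_l-\vartheta_m$ exceed $\mathcal V$ by at most $L^2/4$. The others total at most $\frac L4\sum_l\csc^2\vartheta_l$, because $\sin^2\frac{\vartheta+\vartheta'}2\ge\sin\vartheta\sin\vartheta'$. Since $\beta(\beta-2)\ge L$, the bracket is at most $L^2/4$. ∎

Fix $\varepsilon$ and a large $L$. If $c>0$, split the indices into singletons, up to $K/L+O(L)$, followed by blocks of $L$ consecutive indices. If $c=0$, use only singletons. In both cases $k$ is a singleton for large $N$.

Assign an interval to each group:

- A block $\{l,\dots,l+L-1\}$ receives $[a^\circ_{l+L-1},a^\circ_l]$.
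- A singleton $l$ receives an interval centered at $a^\circ_l$, of length $\varepsilon'/l$. Here $\varepsilon'$ is a small constant times $\varepsilon$.

These intervals are separated by gaps of order at least $1/K$. Draw the $a_l$ of the different groups independently, using $Q_L$ or $Q_1$ mapped affinely onto the interval. Call the joint density $Q$. For large $N$ it is supported in $\mathcal S_\varepsilon$.

**Lemma 3.** *Let $j_l=\sum_{m\le K,\,m\ne l}\coth\frac{a_l-a_m}2$ and $y_l=2\partial_l\log Q-j_l$. Then $\mathbb E\sum_l y_l=0$, each $\|y_l\|_{L^2}$ is $O_{L,\varepsilon}(K\log K)$, and*

$$
\frac{\mathbb E\|y\|^2}{N^2K}\le\frac{c^2}3+\frac{4\pi^2c^2}3\int_0^1\frac{s^2\,ds}{\alpha(s)^2}+O_\varepsilon(L^{-1/2})+o(1).
$$

*Proof.* The first claim holds because $\sum_lj_l=0$ and $\mathbb E\,\partial_l\log Q=0$.

Split $j=j^{\rm in}+j^{\rm out}$, according to whether $m$ belongs to the group of $l$. Set $y^{\rm in}=y+j^{\rm out}$. On a group with interval of length $\ell$, the expansion $\coth(x/2)=2/x+O(1)$ gives

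$$
y^{\rm in}_l=(2\pi/\ell)\,X_l+O(L).
$$

The gaps between the intervals give $|j_l^{\rm out}|=O_L(K\log K)$. With Lemma 2, this proves the second claim.

For three distinct levels, the sum over $l$ of the products $\coth\frac{a_l-a_m}2\coth\frac{a_l-a_{m'}}2$ equals $1$. Hence

$$
\|j\|^2=\frac{K(K^2-1)}3+\sum_{l\ne m}\operatorname{csch}^2\frac{a_l-a_m}2,
$$

and the same identity holds within each group. Let $\mathcal W\ge0$ be the part of the last sum that comes from pairs in different groups. Then $\|j\|^2-\|j^{\rm in}\|^2\le K^3/3+\mathcal W$ and $\operatorname{div}j^{\rm out}=-\mathcal W/2$. Integrating by parts,

$$
\mathbb E\|y\|^2=\mathbb E\big[\|y^{\rm in}\|^2+4\operatorname{div}j^{\rm out}+\|j\|^2-\|j^{\rm in}\|^2\big]\le\mathbb E\|y^{\rm in}\|^2+\frac{K^3}3 .
$$

A block near index $l$ has $\ell=(1+o(1))(L-1)\alpha(l/K)/l$. By Lemma 2, its contribution to $\mathbb E\|y^{\rm in}\|^2$ is at most

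$$
\big(1+O(L^{-1/2})+o(1)\big)\,\frac{4\pi^2}3\,\frac{L\,l^2}{\alpha(l/K)^2}.
$$

Summing over the blocks gives the integral. The singletons contribute $O_\varepsilon(K^3/L^3)$ if $c>0$, and $O_\varepsilon(K^3)=o(N^2K)$ if $c=0$. ∎

### C. Information on the gains

Draw the spectrum from $Q$, and draw a Haar matrix $O\in O(K)$. Draw the $\log g_i$ independently from a fixed smooth density $\psi$, supported in $[\log g_-,\log g_+]$, with finite Fisher information $I_0$.

Let $U_K$ and $\Lambda_K$ be the restrictions to the first $K$ modes. Take $x=\Lambda_K^{1/2}O\,x^0$, where $x^0$ is a fixed family of centered orthogonal signals of unit variance. Set

$$
A=U_K\Lambda_K^{1/2}O,\qquad B=GA .
$$

In law, $\delta x$ is $\xi\Lambda_K^{1/2}O$ applied to $K$ independent processes of covariance $\Delta$. Given the shapes of the kernels, all the samples can therefore be simulated from $B$.

Let $P=u_ku_k^\dagger$. Since $\|\hat u\hat u^\dagger-P\|_F^2\le4\rho$,

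$$
4R_\varepsilon\ge\mathbb E\|\hat P-P\|_F^2,\qquad \hat P=\mathbb E[P\mid B]. \tag{9}
$$

By the Jacobian of the singular value decomposition [19], the density of $A$ is

$$
\mathcal P(A)\propto Q(a)\ \prod_{l<m\le K}|\lambda_l-\lambda_m|^{-1}\ \prod_{l\le K}\lambda_l^{-(N-K+1)/2}.
$$

This density is Lipschitz and compactly supported. Indeed, $Q$ cancels the singularities within groups and vanishes at the ends of the intervals.

Let $D_i$ be the derivative along the flow that multiplies row $i$ of $A$ by $e^s$ and $g_i$ by $e^{-s}$. This flow fixes $B$, and $D_ia_l=2U_{il}^2$. Integration by parts along it reads $\mathbb E\,D_if=-\mathbb E\,Z_if$, with

$$
Z_i=K+D_i\log\mathcal P-\frac{\psi'}{\psi}(\log g_i).
$$

We have $2\partial_l\log\mathcal P=y_l-N$ and $\sum_{l\le N}U_{il}^2=1$. Therefore

$$
Z_i=\sum_{l\le N}b_lU_{il}^2-\frac{\psi'}\psi(\log g_i),\qquad b_l=\begin{cases}K-N+y_l,&l\le K,\\ K,&l>K.\end{cases}
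$$

The vector $b$ is independent of $U$. By Lemma 3,

$$
\mathbb E\|b\|_2^2=NK(N-K)+\mathbb E\|y\|^2\le N^2K\big(\Omega+O_\varepsilon(L^{-1/2})+o(1)\big),
$$

and each $\|b_l\|_{L^2}$ is $o(N\sqrt K)$. The term in $\psi$ is centered and independent of $A$, and adds at most $I_0/N$ to $\mathbb E(u_l^\dagger Zu_k)^2$. Lemma 1 now gives, uniformly in $l\ne k$,

$$
\mathbb E(u_l^\dagger Z\,u_k)^2\le\frac{2K}N\big(\Omega+O_\varepsilon(L^{-1/2})+o(1)\big). \tag{10}
$$

### D. Response of the mode to the gains

Apply the integration by parts to $f=\langle\hat P-P,D_iP\rangle$, and sum over $i$. Since $\hat P$ is constant along the flow, the Cauchy–Schwarz inequality gives

$$
\sum_i\mathbb E\|D_iP\|_F^2\le\big(\mathbb E\|\hat P-P\|_F^2\big)^{1/2}\ \Big\|\sum_iZ_iD_iP+\sum_iD_i^2P\Big\|_{L^2}. \tag{11}
$$

Let $E_i$ be the projector on coordinate $i$. Then $D_iM=E_iM+ME_i$ and $D_i^2M=D_iM+2E_iME_i$. First-order perturbation theory gives

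$$
D_iu_k=\sum_{l\ne k}\chi_lU_{il}U_{ik}\,u_l .
$$

The left side of (11) is therefore $(2+O(\varepsilon)+o(1))\Gamma^\circ$. Moreover, by (10),

$$
\mathbb E\Big\|\sum_iZ_iD_iP\Big\|_F^2=2\,\mathbb E\sum_{l\ne k}\chi_l^2(u_l^\dagger Zu_k)^2\le4\Omega K\Gamma^\circ\big(1+O(\varepsilon)+O_\varepsilon(L^{-1/2})+o(1)\big).
$$

It remains to bound the second derivatives. Differentiate $Mu_k=\lambda_ku_k$ twice and use $\lambda_m(1+\chi_m)=\lambda_k(\chi_m-1)$. For $l\ne k$,

$$
\langle u_l,D_i^2u_k\rangle=\frac{U_{il}U_{ik}}{\lambda_k-\lambda_l}\Big[\lambda_k+\lambda_l+2\lambda_k(1-2\chi_l)U_{ik}^2+2\sum_{m\ne k}\big(\lambda_l\chi_m+\lambda_k(\chi_m-1)\big)U_{im}^2\Big].
$$

The term $\lambda_k+\lambda_l$ disappears in the sum over $i$. The coefficients of the monomials $U_{il}U_{ik}U_{im}^2$ have total absolute value at most $10|\chi_l|\sum_{m\neq k}|\chi_m|\le10|\chi_l|N\sqrt\Gamma$. By (7),

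$$
\Big\|\sum_i\langle u_l,D_i^2u_k\rangle\Big\|_{L^2}\lesssim|\chi_l^\circ|\sqrt{\Gamma^\circ/N}.
$$

The remaining component is $\langle u_k,D_i^2u_k\rangle=-\|D_iu_k\|^2$. By Minkowski's inequality, $\sum_i\|D_iu_k\|^2$ is $O(\Gamma^\circ)$ in $L^2$. Altogether, $\sum_iD_i^2P$ is $O(\Gamma^\circ)$ in $L^2$. This is negligible against $\sqrt{K\Gamma^\circ}$, because $\Gamma^\circ\lesssim1+KN^{-\gamma}$.

Insert these estimates into (11). Letting $N\to\infty$ and then $L\to\infty$, we get

$$
\liminf_{N\to\infty}\frac{\Omega K}{\Gamma^\circ}\,\inf_{\hat u}\sup\,4\,\mathbb E\rho\ \ge\ 1-O(\varepsilon)
$$

from (9). This is Theorem 1(i). ∎

## IV. Construction of an optimal estimator

### A. Definition of the estimator

Summing a sample over time removes the centered signal $x$ and reduces each kernel to its gain. The sums $\sum_ts_{i,t}$ form a centered Gaussian vector with covariance

$$
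N\bar\Delta\,C+T\,\mathrm{diag}(\sigma_i^2). \tag{12}
$$

The sample-to-sample variability thus gives access to $C$, whatever the shapes of the kernels. We take $C$ to be known until Section IV F.

Let $h_\eta(\lambda)=\lambda/(\lambda+\eta)$. For a positive semidefinite matrix $C$ and a vector $\theta$, set $C_\theta=e^{\theta/2}Ce^{\theta/2}$, and define

$$
\mathcal L^\eta[C]_i=\log\frac{h_\eta(C)_{ii}}{1-h_\eta(C)_{ii}} .
$$

The estimator uses finitely many parameters $\eta_j>0$ and real weights $w_j$, with $\sum_jw_j=1$.

1. *Equalization.* Find $\theta^0$ such that every diagonal entry of $h_1(C_{\theta^0})$ equals $m^\circ=\frac1N\sum_lh_1(\lambda^\circ_l)$.
2. *Correction.* Set $\theta^1=\theta^0-\sum_jw_j\,\mathcal L^{\eta_j}[C_{\theta^0}]$.
3. *Diagonalization.* Return the $k$-th eigenvector of $C_{\theta^1}$.

We show below that step 1 has at most one solution. If it has none, the output is arbitrary.

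The output is unchanged when $C$ is conjugated by a positive diagonal matrix. We may therefore replace $C$ by $M$. We may also rescale $\lambda$, by a factor in $[e^{-\varepsilon},e^\varepsilon]$, so that $\frac1N\sum_lh_1(\lambda_l)=m^\circ$.

### B. Choice of the weights

The empirical law of the $a^\circ_l$ converges to the law $\nu$ of $a(s)=\int_s^1\alpha(r)\,dr/r$, with $s$ uniform in $(0,1)$. Its density $p$ satisfies $p(a(s))=s/\alpha(s)$. We regard functions of $\lambda$ as functions of $a=\log\lambda$. Define

$$
J(a)=\mathrm{p.v.}\!\int\coth\frac{a-a'}2\ p(a')\,da' .
$$

Up to a bounded function, $J$ is a multiple of the Hilbert transform of $p$, so $J\in L^2(\nu)$.

**Lemma 4.** *With $\mu_\eta=\int h_\eta\,d\nu$,*

$$
\int J\,d\nu=0,\qquad\int h_\eta J\,d\nu=\mu_\eta(1-\mu_\eta),\qquad1-c+c^2\!\int J^2d\nu=\Omega .
$$

*Proof.* The first two identities follow from the antisymmetry of the kernel, together with

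$$
\big(h_\eta(\lambda)-h_\eta(\lambda')\big)\frac{\lambda+\lambda'}{\lambda-\lambda'}=h_\eta(\lambda)\big(1-h_\eta(\lambda')\big)+h_\eta(\lambda')\big(1-h_\eta(\lambda)\big).
$$

For the third, consider $\mathcal J(z)=\int\coth\frac{z-a'}2\,p(a')\,da'$. It is holomorphic for $0<\operatorname{Im}z<2\pi$, real for $\operatorname{Im}z=\pi$, and tends to $\pm1$ as $\operatorname{Re}z\to\pm\infty$. Cauchy's theorem gives $\int\operatorname{Im}\mathcal J(a+iy)^3\,da=-2(\pi-y)$ for $0<y<\pi$.

Let $y\to0$. The imaginary part of $\mathcal J$ tends to $-2\pi p$ in $L^1\cap L^3$. The real part tends to $J$: it is the sum of a conjugate Poisson integral, which converges in $L^3$, and a term that converges boundedly. Hence $-6\pi\int pJ^2+8\pi^3\int p^3=-2\pi$. Since $\int p^3da=\int_0^1s^2\alpha(s)^{-2}ds$, this is the claim. ∎

By Lemma 4, the function $f=(1+cJ)/\Omega$ satisfies

$$
\int f\,(1-c+cJ)\,d\nu=1,\qquad \mathcal E(f):=\int f^2d\nu-c\Big(\int f\,d\nu\Big)^2=\frac1\Omega .
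$$

The $h_\eta$ span a dense subspace of $L^2(\nu)$, by uniqueness of the Stieltjes transform. Given $\delta>0$, we can thus choose a finite sum $f=\sum_jf_jh_{\eta_j}$ that satisfies the first equality and has $\mathcal E(f)\le1/\Omega+\delta$. We set

$$
w_j=f_j\,\mu_{\eta_j}(1-c\mu_{\eta_j}).
$$

By Lemma 4, these weights sum to one. In the rest of Section IV, constants may depend on this choice, and $\eta$ ranges over $1$ and the $\eta_j$. All bounds are uniform on $\mathcal S_\varepsilon$.

### C. Typical leverage matrices

We write $X\prec Y$ for $|X|\le(\log N)^{O(1)}Y$. An event is *overwhelming* if it fails with probability $O(N^{-D})$ for every $D$. A function that is Lipschitz on an overwhelming set has a Lipschitz extension with the same constant, so (6) applies to it on that set.

Let $q=K/N$, $H=h_\eta(M)$ and $m=\operatorname{Tr}H/N$. Since $\lambda_l\asymp1$ for $K/2\le l\le K$,

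$$
m\asymp q,\qquad1-m\asymp1,\qquad\operatorname{Tr}(H-H^2)/N\asymp q. \tag{13}
$$

Let $H^\square$ have entries $H_{ij}^2$ off the diagonal and zero on it. Let $\Pi$ be the projector orthogonal to the constant vector.

**Lemma 5.** *The following bounds hold on an overwhelming set $\mathcal G$, invariant under changes of sign of the columns of $U$:*

$$
\max_{i,l}|U_{il}|\prec N^{-1/2},\qquad\max_{i,j}\Big|(H^n)_{ij}-\delta_{ij}\frac{\operatorname{Tr}H^n}N\Big|\prec\frac{\sqrt K}N\quad(n=1,2),\qquad\|\Pi H^\square\|\prec\frac{K^{7/8}}N .
$$

*Proof.* For the first two bounds, represent a uniform unit vector as a normalized Gaussian vector, and use Bernstein's inequality and polarization.

For the third, let $\mathsf h=h_\eta(\Lambda)-mI$. Its trace vanishes, and $\operatorname{Tr}\mathsf h^4\le\operatorname{Tr}\mathsf h^2\le K$. Let $Y$ have entries $N^2H_{ij}^2-\operatorname{Tr}\mathsf h^2$ off the diagonal and zero on it.

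Four rows of $U$ have the law of $(ZZ^\dagger)^{-1/2}Z$, where $Z$ is a $4\times N$ Gaussian matrix with rows $z_i$. In every fixed $L^p$, the corresponding entries therefore satisfy

$$
Y_{ij}=(z_i^\dagger\mathsf h z_j)^2-\operatorname{Tr}\mathsf h^2+O(K/\sqrt N),\qquad Y_{ij}=O(K).
$$

For the Gaussian leading terms, averaging $Y_{12}Y_{23}$ over $z_2$ gives

$$
(z_1^\dagger\mathsf h^2z_1-\operatorname{Tr}\mathsf h^2)(z_3^\dagger\mathsf h^2z_3-\operatorname{Tr}\mathsf h^2)+2(z_1^\dagger\mathsf h^2z_3)^2,
$$

which is $O(K)$ in $L^2$. Thus $\mathbb E\,Y_{12}Y_{23}Y_{34}Y_{41}=O(K^2+K^4/\sqrt N)$. The $O(N^3)$ cycles with a repeated index each contribute $O(K^4)$. Hence $\mathbb E\operatorname{Tr}Y^4\lesssim N^4K^{7/2}$, and $\|\Pi H^\square\|\lesssim K^{7/8}/N$ with probability at least $3/4$.

On the set where the second bound holds, $\|\Pi H^\square\|$ is a Lipschitz function of $U$ with constant $\prec\sqrt K/N$. Inequality (6) then makes the third bound overwhelming. ∎

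### D. Residual gains

#### 1. Dependence on the rescaling

Let $H(\theta)=h_\eta(M_\theta)$ and $\varphi^\eta(\theta)=\mathcal L^\eta[M_\theta]-\theta$. Direct differentiation gives $\partial_jH(\theta)_{ii}=\delta_{ij}H(\theta)_{ii}-H(\theta)_{ij}^2$. The Jacobian of $\varphi^\eta$ is therefore $-\Phi$, where

$$
\Phi_{ij}=\frac{H(\theta)_{ij}^2}{H(\theta)_{ii}\,(1-H(\theta)_{ii})}\quad(i\ne j),\qquad\Phi_{ii}=0 .
$$

Steps 1 and 2 read

$$
\theta^0=\log\frac{m^\circ}{1-m^\circ}-\varphi^1(\theta^0),\qquad\theta^1=-\sum_jw_j\varphi^{\eta_j}(\theta^0). \tag{14}
$$

The row sums of $\Phi$ are smaller than one, because $H(\theta)-H(\theta)^2$ has a positive diagonal. The first equation thus has at most one solution. This argument applies to every positive semidefinite matrix with nonzero rows.

Let $U\in\mathcal G$. Consider the cube $\|\theta\|_\infty\le\tau$, where $\tau$ is $K^{-1/2}$ times a sufficiently large power of $\log N$. With $W=H^{1/2}$,

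$$
H(\theta)=e^{\theta/2}W(I+\Theta)We^{\theta/2},\qquad\Theta=\big(I+W(e^\theta-I)W\big)^{-1}-I. \tag{15}
$$

Here $\|\Theta\|\lesssim\tau$, and the rows $W_i$ of $W$ have norm $O(\sqrt q)$. Each row of $H(\theta)-H$ therefore has norm $O(\tau\sqrt q)$, and $H(\theta)_{ii}=m(1+O(\tau))$.

It follows that all absolute row and column sums of $\Phi-H^\square/(m(1-m))$ are $O(\tau)$. By (13) and Lemma 5, there is a constant $\kappa>0$ such that, on the cube,

$$
\|\Phi\|_{\infty\to\infty}\le1-\kappa,\qquad\|\Phi\|\le1-\kappa,\qquad\|\Pi\Phi\|\prec K^{-1/8}. \tag{16}
$$

The fixed-point map in (14) moves the origin by $\prec K^{-1/2}$ in each coordinate. By (16), its fixed point $\theta^0$ exists, and satisfies $\|\theta^0\|_\infty\le\tau/2$.

#### 2. Dependence on the modes

For $U,U'\in\mathcal G$, let $d=\max_\eta\|W-W'\|_F$, so that $d\le2\|U-U'\|_F$. Primes denote quantities computed with $U'$. Define

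$$
\zeta_i^\eta=\frac{H_{ii}-m}{m(1-m)},\qquad\zeta=\sum_jw_j\zeta^{\eta_j}.
$$

We claim that, for $\theta$ in the cube,

$$
\|\zeta^\eta-\zeta'^\eta\|_2\lesssim\frac d{\sqrt q},\qquad\big\|\varphi^\eta(\theta)-\varphi'^\eta(\theta)-(\zeta^\eta-\zeta'^\eta)\big\|_2\lesssim\frac{\tau d}{\sqrt q}. \tag{17}
$$

Indeed, (15) gives $H(\theta)_{ii}=e^{\theta_i}(\|W_i\|^2+W_i\Theta W_i^\dagger)$. The vector of the $\|W_i\|^2$ changes by $O(\sqrt q\,d)$ in $\ell^2$. Since $\|\Theta-\Theta'\|_F\lesssim\tau d$, the vector of the $W_i\Theta W_i^\dagger$ changes by $O(\tau\sqrt q\,d)$. Finally, the derivative of $\log\frac x{1-x}$ equals $(1+O(\tau))/(m(1-m))$ on the relevant range. This proves (17).

By (16) and (17), $\|\theta^0-\theta'^0\|_2\lesssim d/\sqrt q$.

Adding a constant to $\theta^1$ does not change the output. We therefore set $v=e^{\Pi\theta^1}-1$, entrywise, and $\tilde v=v+\zeta$. Then $\|v\|_\infty\lesssim\tau$, and

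$$
\|\tilde v\|_2\prec\frac{K^{-1/8}}{\sqrt q},\qquad\|\tilde v-\tilde v'\|_2\prec\frac{K^{-1/8}\,d}{\sqrt q}. \tag{18}
$$

For the first bound, use $\Pi\varphi^\eta(0)=\zeta^\eta+O(\tau^2)$ entrywise, the last estimate in (16), and $\|\theta^0\|_2\prec q^{-1/2}$. For the second, vary $\theta^0$ using (16), and then $U$ using (17). In both cases, the exponential contributes a relative correction $O(\tau)$.

#### 3. Matrix elements

Let $V_{ln}=u_l^\dagger vu_n$ and $\tilde V_{ln}=u_l^\dagger\tilde vu_n$. By (17), (18) and the bound on $|U_{il}|$, these are Lipschitz functions on $\mathcal G$. Their constants are $\prec K^{-1/2}$ and $\prec K^{-5/8}$, respectively.

For $l\ne n$, both are odd in $u_l$, so their laws are symmetric. By (6), with overwhelming probability,

$$
V_{ln}\prec(NK)^{-1/2},\qquad\tilde V_{ln}\prec K^{-1/8}(NK)^{-1/2}\qquad(l\ne n). \tag{19}
$$

For the diagonal entries, take $l\le K$, $l\neq k$, and obtain $U'$ by exchanging columns $l$ and $k$. Then $d\lesssim\min(1,|a_l-a_k|)\lesssim1/|\chi_l|$. Hence

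$$
V_{ll}-V'_{kk}=u_l^\dagger(v-v')u_l\prec K^{-1/2}/|\chi_l| .
$$

Since $U'$ is also Haar distributed, (6) gives $V'_{kk}-V_{kk}\prec(NK)^{-1/2}$. Thus, with overwhelming probability,

$$
V_{ll}-V_{kk}\prec(NK)^{-1/2}+K^{-1/2}/|\chi_l| . \tag{20}
$$

### E. Expression of the error

Step 3 diagonalizes $(1+v)^{1/2}M(1+v)^{1/2}$. Restrict $V$ to the first $K$ modes, and write $I+V=(1+V_{kk})(I+Y)$. The eigenvectors with nonzero eigenvalue are the vectors $(1+v)^{1/2}U_Ky$, where

$$
\Lambda_K(I+Y)\,y=\hat\lambda\,y. \tag{21}
$$

The gap around $\lambda_k$ may be much smaller than $\|Y\|\lambda_k$. Following [17], we use weights adapted to this gap. Let $\mathsf g=\min_{l\le K,\,l\ne k}|\lambda_l-\lambda_k|$, and set

$$
r_l=\frac{\lambda_l}{|\lambda_l-\lambda_k|}\le|\chi_l|\quad(l\ne k),\qquad r_k=\frac{\lambda_k}{\mathsf g}.
$$

Let $\alpha'=\min(1/2,\min\alpha)$. Splitting the sum at $l=k/2$ and $l=2k$ gives

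$$
\sum_{l\le K}r_l\lesssim k\log N+k^{\alpha'}K^{1-\alpha'}\lesssim\sqrt{NK}\,N^{-\gamma\alpha'}\log N .
$$

By (19) and (20), we can choose $\beta\prec(NK)^{-1/2}$ and $\omega=N^{-\gamma'}$, with $\gamma'>0$ small, such that

$$
|Y_{ln}|\le\beta\quad(l\ne n),\qquad\beta\sum_lr_l\le\omega,\qquad r_l|Y_{ll}|\le\omega,\qquad\tau\le\omega .
$$

These bounds give $\|r^{1/2}Yr^{1/2}\|\le2\omega$, that is,

$$
\pm\Lambda_K^{1/2}Y\Lambda_K^{1/2}\preceq2\omega\,\mathrm{diag}(\lambda_l/r_l).
$$

By monotonicity of eigenvalues, the $k$-th eigenvalue $\hat\lambda$ of (21) is within $2\omega\mathsf g$ of $\lambda_k$. All the others are at least $(1-2\omega)\mathsf g$ away from $\lambda_k$. Row $l\ne k$ of (21) then reads

$$
y_l=(1+O(\omega))\,\frac{\lambda_l}{\lambda_k-\lambda_l}\sum_{n\ne l}Y_{ln}y_n .
$$

Summing absolute values gives $\sum_{l\ne k}|y_l|\le2\omega\|y\|_1$. We can thus normalize $y_k=1$, and obtain

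$$
y_l=\frac{\lambda_l}{\lambda_k-\lambda_l}\big(V_{lk}+O(\omega\beta)\big).
$$

Now expand $(1+v)^{1/2}=1+v/2+O(\tau^2)$, and note that $\frac12+\frac{\lambda_l}{\lambda_k-\lambda_l}=\frac{\chi_l}2$. The eigenvector has component $1+O(\tau)$ along $u_k$. By (19), its orthogonal part is

$$
-\frac12\sum_{l\le N,\ l\ne k}\chi_l\,(u_l^\dagger\zeta u_k)\,u_l+o\big(\sqrt{\Gamma/K}\big). \tag{22}
$$

Up to an additive constant, $\zeta_i=\sum_lb_lU_{il}^2$, with

$$
b_l=\sum_j\frac{w_j\,h_{\eta_j}(\lambda_l)}{m_j(1-m_j)},\qquad m_j=\frac1N\operatorname{Tr}h_{\eta_j}(M).
$$

By the choice of the weights, $qb_l=f(\lambda_l)+O(\varepsilon)+o(1)$ for $l\le K$, while $b_l=0$ for $l>K$. Consequently $\|b\|_\infty\lesssim N/K$ and

$$
\|b-\bar b\|_2^2=\frac{N^2}K\big(\mathcal E(f)+O(\varepsilon)+o(1)\big).
$$

Lemma 1 gives

$$
\mathbb E(u_l^\dagger\zeta u_k)^2\le\frac2{NK}\Big(\frac1\Omega+\delta+O(\varepsilon)+o(1)\Big).
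$$

The error $\rho$ is at most half the squared tangent of the angle between $\hat u$ and $u_k$. The exceptional event contributes $O(N^{-2})$. From (22),

$$
\mathbb E\rho\le\frac{\Gamma^\circ}{4K}\Big(\frac1\Omega+\delta+O(\varepsilon)+o(1)\Big). \tag{23}
$$

### F. Finite number of samples

Estimate $C$ by inverting (12) with the empirical second moments of the time sums, and take the positive part $\hat C$. We have $\|M\|\lesssim N^{\max\alpha}$, and the noise is polynomially bounded by assumption. Hence $\mathbb E\|\hat C-C\|_F^2\le N^{O(1)}/S$.

For any fixed $D$, we can therefore choose $A_1$ so that $\|G^{-1}\hat CG^{-1}-M\|\le N^{-D}$ with probability $1-O(N^{-2})$. On the cube, each $\varphi^\eta$ then changes by $O(N^{1-D})$ in the maximum norm.

By (16), the perturbed fixed-point map sends a ball of radius $O(N^{1-D})$ around $\theta^0$ into itself. Its unique fixed point lies in that ball. So $\theta^1$ changes by $O(N^{1-D})$, and the matrix in step 3 changes by $O(N^{1+\max\alpha-D})$. The $k$-th eigenvalue of that matrix is isolated by a gap $\gtrsim1/N$. For $D=\max\alpha+4$, the Davis–Kahan theorem shows that the output moves by $O(N^{-2})$.

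Thus (23) still holds. Letting $N\to\infty$, then $\varepsilon\to0$, then $\delta\to0$ proves Theorem 1(ii). ∎

## V. Comparison with PCA

We now prove Theorem 2. Let an overline denote the average over probes. Inequality (6), applied on a $1/4$-net of the unit sphere of $\mathbb R^K$, shows that with probability $1-o(1)$,

$$
\big\|U_K^\dagger G^jU_K-\overline{g^j}\,I\big\|\lesssim\sqrt{c_0},\qquad j=1,2,4. \tag{24}
$$

### A. Floor on every mode

Let $P_K=U_KU_K^\dagger$. For $k\le K$, we have $v_k=Gx$ for some $x$ in the range of $P_K$. By (24),

$$
|\langle v_k,u_k\rangle|^2\le\frac{\|P_KGx\|^2}{\|Gx\|^2}\le\frac{\bar g^{\,2}+O(\sqrt{c_0})}{\overline{g^2}-O(\sqrt{c_0})}.
$$

For small $c_0$ this is bounded away from one, which proves (i).

### B. Confusion between modes

Let $n\le k<2n$. Write $C=C'+\lambda_kyy^\dagger$, with $y=Gu_k$. Let $\mu_j$ and $\mu'_j$ be the decreasing eigenvalues of $C$ and $C'$. Then $g_-^2\lambda_j\le\mu_j\le g_+^2\lambda_j$, and by interlacing $\mu_{k+1}\le\mu'_k\le\mu_k$.

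Let $w$ be the $k$-th unit eigenvector of $C'$. The eigenvalue equations give $(\mu_k-\mu_k')\langle w,v_k\rangle=\lambda_k\langle y,v_k\rangle\langle w,y\rangle$. Hence

$$
|\langle y,v_k\rangle|\,|\langle w,y\rangle|\le\frac{\mu_k-\mu_{k+1}}{\lambda_k}. \tag{25}
$$

The sum of the right side over $n\le k<2n$ is at most $\mu_n/\lambda_{2n}=O(1)$.

We have $w=Gx$ for some $x$ in the range of $P_K$. By (24),

$$
\|(I-P_K)Gw\|^2\ge\Big(\overline{g^4}-\overline{g^2}^{\,2}-O(\sqrt{c_0})\Big)\|x\|^2\gtrsim1 .
$$

Condition on the other $K-1$ modes. They determine $C'$ and $w$, and $u_k$ is uniform on the unit sphere of their orthogonal complement. With probability $1-o(1)$, the projection of $Gw$ on this complement has norm $\gtrsim1$. Since $\langle w,y\rangle=\langle Gw,u_k\rangle$, for each $\delta>0$,

$$
\mathbb P\big(|\langle w,y\rangle|\le\delta/\sqrt N\big)\lesssim\delta+o(1).
$$

Together with (25), this gives

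$$
\frac1n\sum_{n\le k<2n}\mathbb E|\langle y,v_k\rangle|\lesssim\delta+\frac{\sqrt N}{n\delta}+o(1). \tag{26}
$$

Finally, let $P'$ be the spectral projector of $C'$ above $g_-^2\lambda_k/2$. Its rank is $O(n)$, and it depends only on the other modes. Hence $\mathbb E\|P'u_k\|^2\lesssim n/N$. Moreover,

$$
(I-P')v_k=\lambda_k\langle y,v_k\rangle\,(\mu_k-C')^{-1}(I-P')\,y ,
$$

where the inverse is taken on the range of $I-P'$. This vector has norm $O(|\langle y,v_k\rangle|)$. Therefore

$$
|\langle v_k,u_k\rangle|\le\|P'u_k\|+O\big(|\langle y,v_k\rangle|\big).
$$

Average over $k$ and use (26). Letting $N\to\infty$ and then $\delta\to0$ proves (ii). ∎

## VI. Conclusion

Under the assumptions of Section II, the error floor caused by heterogeneous probes is $\Gamma^\circ/(4\Omega K)$. It vanishes as the number of modes grows, and it is the same for every fixed interval of gains, however narrow or wide. It is entirely due to the gains, since knowing the shapes of the kernels does not lower it.

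The results also bear on the question, raised in [6], of how many modes can be recovered at extensive rank. In the setting of Theorem 2, with $K$ a small fraction of $N$, PCA loses most modes of rank $\sqrt N\ll k\ll N$ even with unlimited data. With polynomially many samples, each mode up to rank $N^{1-\gamma}$ can instead be recovered with error $O(1/N+k^2/N^2)$. Sample-to-sample variability is what makes this possible for arbitrary kernels, because it excites the zero frequency, at which a kernel acts only through its gain.

Several restrictions should be kept in mind. The sharp constant relies on the uniform law of the modes and on approximate knowledge of the spectrum. The lower bound treats the gains as free parameters, so it need not hold for kernel families in which the shape determines the gain. The upper bound needs fluctuations with a nonzero time sum, and we have not optimized the number of samples. The optimal error for a fixed number of modes, for ranks $k$ comparable to $N$, and for the trajectories themselves is not addressed here.
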